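\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\erf}{erf}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{rem}[theorem]{Remark}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\rightline{$\blacksquare$}}

\title{On the optimal Harnack constant for $\alpha$-stable processes with $\alpha$ close to $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tails of $\alpha$-stable laws admit estimates with constants free of $\alpha$. We determine how much of this uniformity is lost when a tail, or any bounded nonnegative solution of the fractional heat equation in a domain, is compared with itself at two points and the same time. In every bounded convex domain of $\R^d$ the best constant is asymptotic, as $\eps=2-\alpha\to0$, to $C(\eps^{-1}\log^{(d+3)/2}(1/\eps))^{\kappa}$, with explicit $C>0$ and $\kappa\in(0,1)$. In bounded Lipschitz domains we find the exact power of $\eps$.
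\end{abstract}

\section{Introduction}

A L\'evy process $(X_t)$ in $\R^d$ is called isotropic $\alpha$-stable, $\alpha\in(0,2)$, if $\E\exp(i\xi\cdot X_t)=\exp(-t|\xi|^\alpha)$. We begin with its basic properties. Put
$$\eps=2-\alpha,\qquad L=\log(1/\eps).$$
The generator of the process is $\A=-(-\Delta)^{\alpha/2}$ and its L\'evy density is $\nu(w)=c_{d,\alpha}|w|^{-d-\alpha}$, where
\begin{equation}\label{const}
c_{d,\alpha}=\eps\,\frac{\alpha2^{\alpha-2}\Gamma(\frac{d+\alpha}2)}{\pi^{d/2}\Gamma(2-\frac\alpha2)}=\frac{2\Gamma(\frac d2+1)}{\pi^{d/2}}\,\eps\,(1+O(\eps)).
\end{equation}
The density $p_t$ of $X_t$ behaves like $t\nu$ at infinity \cite{BG}. As $\alpha\to2$ it converges to $g_t(w)=(4\pi t)^{-d/2}e^{-|w|^2/4t}$. Thus for small $\eps$ the law is Gaussian in the bulk and of Pareto type far away. For $d=1$ this was described asymptotically by Nagaev and Shkol'nik \cite{NS}.

Bednorz, \L ochowski and Martynek \cite{BLM} expressed the same phenomenon by inequalities with numerical constants. For the real variable $X$ with L\'evy density $|w|^{-1-\alpha}$, $\alpha\in(1,2)$, and for $2/\sqrt\eps\le t\le2/\eps$, their Theorem 19 gives
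\begin{equation}\label{blm}
\P(X\ge2t)\le\frac{10}{3t^\alpha}+e^{2/45}e^{-\eps t^2/4},\qquad
\P\Big(X\ge\frac{\sqrt2}4t\Big)\ge\frac1{4et^\alpha}+\frac{e^{-\eps t^2}}{548}.
\end{equation}
The two bounds concern different points. For fixed $\alpha$ this costs nothing, because the tail takes comparable values at these points. One may ask whether this comparison can also be made uniform in $\alpha$, and if not, what exactly it costs.

The tail $\P(X_t>w)$ solves the fractional heat equation, so the comparison is an instance of a Harnack inequality without waiting time. We study the question in this generality. For a bounded domain $D\subset\R^d$ let $\U(D)$ be the class of bounded Borel functions $u\ge0$ on $(0,\infty)\times\R^d$ which are continuous in $(0,\infty)\times D$ and satisfy $\partial_tu=\A u$ there in the sense of distributions. For distinct $x,y\in D$ let $H_\alpha=H_\alpha(D,x,y)$ be the least constant such that
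$$u(1,x)\le H_\alpha\,u(1,y)\qquad\text{for all }u\in\U(D).$$
Our main result, Theorem \ref{main}, says that for convex $D$, as $\alpha\to2$,
\begin{equation}\label{intro}
H_\alpha\sim C(D,x,y)\left(\frac{L^{(d+3)/2}}{\eps}\right)^{\kappa},\qquad\kappa=\max_{z\in\partial D}\left(1-\frac{|x-z|^2}{|y-z|^2}\right),
\end{equation}
with an explicit constant $C(D,x,y)$. No smoothness of $\partial D$ is assumed. The extremal ratio of distances in $\kappa$ is the one from which the Apollonian metric is built \cite{Be}. For Lipschitz $D$ we prove in Theorem \ref{lip} that $H_\alpha=\eps^{-\kappa_*+o(1)}$, where $\kappa_*$ is defined through geodesic distances. For tails alone the cost has the same power of $\eps$ and a smaller power of $L$ (Proposition \ref{tails}). In particular the ratio of the two probabilities in (\ref{blm}) reaches the order $(\sqrt L/\eps)^{31/32}$.

Parabolic Harnack inequalities for jump processes, with a waiting time, go back to Bass and Levin \cite{BL} and Chen and Kumagai \cite{CK}. An analytic proof is due to Kassmann and Weidner \cite{KW}. For solutions in the whole space the waiting time was removed by Bonforte, Sire and V\'azquez \cite{BSV} and by Liao and Weidner \cite{LW}. The latter paper also shows that local solutions cannot be compared over overlapping time intervals. An inequality at equal times is given by Prasad \cite[Corollary A.3]{Pr}. The constants in these inequalities without waiting time depend on $\alpha$. Optimal constants have been studied for solutions in the whole space. Dembny and Sier\.z\k{e}ga \cite{DS} found the best Harnack bound for $\alpha=d=1$, and Li \cite{Li} studied the limit of the best constant in the Li--Yau inequality of Weber and Zacher \cite{WZ}. We know of no earlier determination of the exponent, the logarithmic factor or the constant in (\ref{intro}).

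The proofs use explicit test functions and need no boundary estimates for the stable process. They also identify an asymptotically extremal solution. It is emitted from a boundary point at such a moment that $y$ lies exactly at the passage from Gaussian to Pareto behaviour (see Remark \ref{where}).

\section{Methods}

We compare $\A$ with $\Delta$ and keep track of the first-order term in $\eps$. Throughout, $\eps$ is sufficiently small. Constants $c,C>0$ may depend on $d,D,x,y$ and on fixed auxiliary objects, but not on $\alpha$ or $u$. The symbol $o(1)$ refers to $\alpha\to2$ and is uniform in $u$. We write
$$T=L^{-1/2},\qquad\omega(w)=(1+|w|)^{-d-\alpha},\qquad\Box=\Delta-\partial_s .$$
The norm $\|f\|_{C^j}$ is the supremum of $|f|$ and its spatial derivatives up to order $j$.

Bounds of order $\eps$ for $p_s-g_s$ are known, see e.g.\ \cite{LRW}. We prove the form that we need.

\begin{lem}\label{gen}
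\emph{(a)} $|\A f-\Delta f|\le C\eps\|f\|_{C^3}$. If $f$ vanishes outside a fixed ball, then $|\A f-\Delta f|\le C\eps\|f\|_{C^3}\,\omega$.

\noindent\emph{(b)} For $s\in(0,1]$ we have $\|p_s-g_s\|_\infty\le C\eps s^{-d-2}$. For fixed $r>0$, the function $p_s-g_s$ and its derivatives up to order $3$ are bounded by $C\eps s$ on $\{|w|\ge r\}$.
\end{lem}
\begin{proof}
In $\A f(w)=\mathrm{p.v.}\int(f(w+z)-f(w))\nu(z)dz$ expand $f$ to second order on $\{|z|\le1\}$. By (\ref{const}) the quadratic term gives $(1+O(\eps))\Delta f(w)$. The remainder and the integral over $\{|z|>1\}$ are $O(\eps\|f\|_{C^3})$. Away from $\supp f$ we have $\A f=f*\nu$. This proves (a).

Taking Fourier transforms we see that
\begin{equation}\label{duh}
p_s-g_s=\int_0^s(\A-\Delta)m_a\,da,\qquad m_a=p_a*g_{s-a},
\end{equation}
and that $\|m_a\|_{C^3}\le Cs^{-d-3}$. This gives the first bound in (b). Next, $m_a$ is a mixture of the densities $g_t$, and $\sup_t|\nabla^jg_t(w)|\le C|w|^{-d-j}$. Let $\chi$ be a smooth cut-off supported in $B(0,r/2)$ and equal to $1$ near $0$. Then $\|(1-\chi)m_a\|_{C^6}\le C$, so (a) applies to this function and its derivatives up to order $3$. On $\{|w|\ge r\}$ we have $(\A-\Delta)(\chi m_a)=(\chi m_a)*\nu$, which is $O(\eps)$ together with its derivatives.
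\end{proof}

Recall that $X_t=W_{S_t}$, where $W$ is the Brownian motion with generator $\Delta$ and $S$ is an independent $\alpha/2$-stable subordinator. Since $S_s/s$ has the law of $s^{\eps/\alpha}S_1$,
\begin{equation}\label{sub}
S_s/s\to1\quad\text{in probability, uniformly in }s\in[\eps,1].
\end{equation}
For a domain $G$ let $p_G$ and $g_G$ be the transition densities of $X$ and $W$ killed on leaving $G$, and let $\sigma_G$ be the exit time of $X$. Let $\rho_G(w,w')$ be the infimum of lengths of curves joining $w$ and $w'$ in $G$. Varadhan's formula \cite{Va,No} states that
\begin{equation}\label{var}
-4s\log g_G(s,w,w')\to\rho_G(w,w')^2\quad\text{as }s\to0,
\end{equation}
uniformly on compact subsets of $G\times G$.

Given $u\in\U(D)$, we always write
$$v(s,w)=u(1-s,w),\qquad V=\int_0^{1/2}\!\!\int_{\R^d}v\,\omega\,dw\,ds .$$
If $0<s_1<s_2<1$ and $\varphi(s,w)$ is smooth and vanishes for $w$ outside a compact subset of $D$, then the equation gives
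\begin{equation}\label{weak}
\int\varphi(s_1)v(s_1)=\int\varphi(s_2)v(s_2)+\int_{s_1}^{s_2}\!\!\int v\,(\A-\partial_s)\varphi .
\end{equation}
The next lemma bounds integrals of $v$ by one value of $u$. Its last estimate is a version, up to the time of observation, of the tail estimate in \cite{KW}.

\begin{lem}\label{tail}
Let $b\in D$ and $u\in\U(D)$. For $s\in(0,1)$,
\begin{equation}\label{super}
u(1,b)\ge\int_D\E g_D(S_s,b,w)\,v(s,w)\,dw .
\end{equation}
Moreover $\int_Kv(T)\le e^{C\sqrt L}u(1,b)$ for each fixed compact $K\subset D$, and $\eps V\le Cu(1,b)$.
\end{lem}
\begin{proof}
Let $G\ni b$ be a domain with $\overline G\subset D$. Apply Dynkin's formula at time $\sigma_G\wedge s$ to mollifications of $u$. Fatou's lemma and the Ikeda--Watanabe formula \cite{IW} give
\begin{align}
u(1,b)&\ge\int_Gp_G(s,b,w)v(s,w)\,dw,\nonumber\\
u(1,b)&\ge\int_0^{1/2}\!\!\int_Gp_G(s,b,z)\int_{\R^d\setminus\overline G}\nu(w-z)v(s,w)\,dw\,dz\,ds.\label{iw}
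\end{align}
If $W$ stays in $G$ until time $S_s$, then $X$ stays in $G$ until time $s$. Hence $p_G(s,b,\cdot)\ge\E g_G(S_s,b,\cdot)$, as in \cite{SV}. Letting $G$ increase to $D$ we get (\ref{super}). Together with (\ref{sub}) and (\ref{var}) it yields $\int_Kv(T)\le e^{C/T}u(1,b)$ and also $\int_Kv(1/2)\le Cu(1,b)$.

Now let $G$ be a small ball about $b$. Then $\P_b(\sigma_G>1/2)\ge c$, and $\nu(w-z)\ge c\eps\omega(w)$ for $z\in G$. So (\ref{iw}) bounds the part of $\eps V$ coming from $\R^d\setminus G$. For the other part take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ on $G$. We have $\A\chi\le0$ on $G$ and $|\A\chi|\le C\omega$. By (\ref{weak}), for $s<1/2$,
$$\int_Gv(s)\le\int\chi v(1/2)+C\int_0^{1/2}\!\!\int_{\R^d\setminus G}v\,\omega\le\frac C\eps u(1,b).$$
\end{proof}

Our main tool is a mean value formula. It says that $u(1,b)$ is given by the formula for the classical heat equation plus the contribution of one jump. For $b\in D$ fix $\zeta_b\in C_c^\infty(D)$ with $0\le\zeta_b\le1$ and $\zeta_b=1$ near $b$. Put $g^b_s=g_s(\cdot-b)$ and
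$$R_b=\int_0^T\!\!\int(1-\zeta_b(w))\,\nu(w-b)\,v(s,w)\,dw\,ds .$$
Note that $0\le R_b\le C\eps V$.

\begin{lem}\label{mean}
Let $\Phi(s)=\zeta_bg^b_s+\psi(s)$, where $\psi$ may depend on $\alpha$. Suppose that $\psi$ is smooth on $(0,T]\times\R^d$, vanishes outside a compact subset of $D$, tends to $0$ uniformly as $s\to0$, and satisfies $\sup_{s\le T}\|\psi(s)\|_{C^3}=o(1)$. Then for $u\in\U(D)$
$$(1+o(1))\,u(1,b)=\int\Phi(T)v(T)+\int_0^T\!\!\int v\,\Box\Phi+R_b .$$
\end{lem}
\begin{proof}
Assume $b=0$ and write $\zeta=\zeta_b$. Use (\ref{weak}) with $\varphi=\zeta p_s+\psi$, $s_2=T$ and $s_1\to0$. The left side tends to $u(1,b)$. By Lemmas \ref{gen}(b) and \ref{tail}, replacing $\varphi(T)$ by $\Phi(T)$ changes the right side by at most $C\eps T^{-d-2}e^{C\sqrt L}u(1,b)=o(1)u(1,b)$.

Write $[\A,\zeta]f=\A(\zeta f)-\zeta\A f$, and similarly for other operators. Then
$$(\A-\partial_s)\varphi-\Box\Phi=[\A,\zeta]p_s-[\Delta,\zeta]g_s+(\A-\Delta)\psi .$$
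The last term is $o(\eps)\omega$. Let $\chi$ be a smooth cut-off equal to $1$ near $0$ and supported in the interior of $\{\zeta=1\}$. Put $\tilde p=(1-\chi)p_s$ and $\tilde g=(1-\chi)g_s$. The first two terms together equal
$$(1-\zeta)\,\big((\chi p_s)*\nu\big)+[\A-\Delta,\zeta]\tilde p+[\Delta,\zeta](\tilde p-\tilde g).$$
Since $\E|X_s|\le C\sqrt s$, the first summand is $(1-\zeta)\nu+O(\eps\sqrt s)\omega$. By Lemma \ref{gen}(b), $\|\tilde p-\tilde g\|_{C^3}\le C\eps s$ and $\|\tilde p\|_{C^3}\le Cs$, so the other two summands are $O(\eps s)\omega$. The total error is therefore $o(\eps)V$, which is $o(1)u(1,b)$ by Lemma \ref{tail}.
\end{proof}

Examples will be obtained by correcting solutions of the classical heat equation.

\begin{lem}\label{corr}
Let $U\ge0$ be smooth on $\R\times\R^d$ and vanish for $t\le0$ and for $w$ outside a bounded set. Suppose that $\partial_tU=\Delta U$ in $\R\times D$ and $N=\sup_t\|U(t)\|_{C^3}<\infty$. For each $\tau\in(0,1)$ there is $u\in\U(D)$ such that $v(s)=0$ for $s\ge\tau$ and
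$$|v(s,w)-U(\tau-s,w)|\le C\eps N\,\mathbf 1_D(w)\qquad\text{for }0\le s\le\tau .$$
\end{lem}
\begin{proof}
Let $\tilde u(t,w)=\E_wU(t-\sigma_D,X_{\sigma_D})$. This function is bounded and nonnegative, equals $U$ for $w\notin D$, and vanishes for $t\le0$. Put $f=(\A-\partial_t)U$. By Lemma \ref{gen}(a), $|f|\le C\eps N$ in $\R\times D$. By Dynkin's formula, for $t>0$ and $w\in D$,
$$\tilde u(t,w)-U(t,w)=\int_0^t\!\!\int_Dp_D(s,w,z)f(t-s,z)\,dz\,ds .$$
The right side is continuous in $\R\times D$ and bounded by $C\eps Nt$. Let $\varphi\in C_c^\infty(\R\times D)$. The symmetry of $p_D$ and Dynkin's formula for $\varphi$ give $\iint(\tilde u-U)(\partial_t+\A)\varphi=-\iint f\varphi$, while $\iint U(\partial_t+\A)\varphi=\iint f\varphi$. So $\tilde u$ solves the equation, and we take $u(t)=\tilde u(t-1+\tau)$.
\end{proof}

\section{Results for tails}

We first treat the comparison which arises in (\ref{blm}). The result is close to the asymptotics of \cite{NS}, and we include it to compare with Theorem \ref{main}. Here and in Section 5 we use the inequality
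\begin{equation}\label{young}
E^{1-k}\le N^{k}(E+1/N),\qquad E,N>0,\ k\in[0,1],
\end{equation}
which is checked separately for $E\ge1/N$ and $E<1/N$.

\begin{prop}\label{tails}
Let $X$ be a real symmetric $\alpha$-stable variable and let $q\in(0,1)$. For $\alpha$ close to $2$, up to constants depending only on $q$,
$$\sup_{t>0}\frac{\P(X>qt)}{\P(X>t)}\asymp\left(\frac{\sqrt L}\eps\right)^{1-q^2}.$$
\end{prop}
\begin{proof}
By scaling we may consider $\P(X_s>q)/\P(X_s>1)$ for $s>0$. This ratio is bounded for $s\ge1$. Let $s\le1$ and $a\in\{q,1\}$. Take $\chi\in C_c^\infty(-a,a)$ equal to $1$ near $0$. By (\ref{duh}) and Lemma \ref{gen}, both $\int\chi(p_s-g_s)$ and $\int_{-a}^a(1-\chi)(p_s-g_s)$ are $O(\eps s)$. Hence $\P(X_s>a)=\P(W_s>a)+O(\eps s)$. By \cite[Theorem 7]{BLM} the variable in (\ref{blm}) exceeds $t$ with probability at least $(4+2\alpha t^\alpha)^{-1}$, so $\P(X_s>a)\ge c\eps s$. Therefore $\P(X_s>a)\asymp\sqrt s\,e^{-a^2/4s}+\eps s$, and the ratio is of order
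$$\frac{E^{q^2}+\eps\sqrt s}{E+\eps\sqrt s},\qquad E=e^{-1/4s}.$$
This is bounded for $s\le q^2/(8L)$. For larger $s$ the upper bound follows from (\ref{young}) with $N=\sqrt L/\eps$. The choice $E=1/N$ gives the lower bound.
\end{proof}

In (\ref{blm}) we have $q^2=1/32$. The value of $t$ found in the proof is of order $\sqrt{L/\eps}$, so it lies in the range where (\ref{blm}) applies.

\section{Results for convex domains}

Let $D$ be bounded and convex, and let $x\ne y$ be points of $D$. Put
$$\kappa_z=1-\frac{|x-z|^2}{|y-z|^2},\qquad\kappa=\max_{z\in\partial D}\kappa_z,\qquad M=\frac{2\sqrt\pi}{\Gamma(\frac d2+1)}\,\frac{L^{(d+3)/2}}\eps .$$
Clearly $\kappa<1$. The boundary point on the ray from $y$ through $x$ shows that $\kappa>0$. The set
$$\B=\{w:|x-w|^2<(1-\kappa)|y-w|^2\}$$
is an open ball (a ball of Apollonius). It contains $x$ and misses $\partial D$, so $\B\subset D$. The maximum defining $\kappa$ is attained exactly on $Z=\partial\B\cap\partial D$. At $z\in Z$ let $n=n(z)$ be the inner unit normal of $\B$. A supporting hyperplane of $D$ at $z$ must be tangent to $\B$, so $(w-z)\cdot n>0$ for all $w\in D$.

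For any point $z$ with a unit vector $n$ such that $(x-z)\cdot n>0$ and $(y-z)\cdot n>0$, define
$$P_b(s,z)=\frac{(b-z)\cdot n}s\,g_s(b-z),\qquad Q(s,z)=2\sqrt{\frac s\pi}\,\nu(y-z),\qquad F=\frac{P_x}{P_y+Q}.$$
Here $P_b$ is the Poisson kernel of the heat equation in a half-space, and $Q$ will account for one jump from the vicinity of $z$ to $y$. Substitute $\lambda=|y-z|^2/4s$. By (\ref{const}), uniformly in $s$ and in $z$ with $c\le|y-z|\le C$,
\begin{equation}\label{F}
F(s,z)=\frac{(x-z)\cdot n\;e^{-(1-\kappa_z)\lambda}}{(y-z)\cdot n\;e^{-\lambda}+(1+o(1))\,|y-z|\,M^{-1}(L/\lambda)^{(d+3)/2}} .
\end{equation}
For $\kappa_z>0$ put
\begin{equation}\label{Lam}
\Lambda(z)=\kappa_z^{\kappa_z}(1-\kappa_z)^{1-\kappa_z}\,\frac{(x-z)\cdot n}{((y-z)\cdot n)^{1-\kappa_z}\,|y-z|^{\kappa_z}} .
\end{equation}
The weighted inequality of arithmetic and geometric means gives
\begin{equation}\label{amgm}
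\frac{(x-z)\cdot n\;e^{-(1-\kappa_z)\lambda}}{(y-z)\cdot n\;e^{-\lambda}+|y-z|/M}\le\Lambda(z)M^{\kappa_z},
\end{equation}
with equality when $(y-z)\cdot n\;e^{-\lambda}=(1-\kappa_z)|y-z|/(\kappa_zM)$.

In this section $\ell=L^{-2}$. We fix a smooth nondecreasing function $\theta$ which equals $0$ on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $\theta(1-\theta)\le\theta'$. One may take $\theta(a)=(1+\exp(\frac1{a-1}-\frac1{2-a}))^{-1}$ on $(1,2)$.

\subsection{Lower bound}

\begin{lem}\label{low}
For every $z\in Z$ we have $H_\alpha\ge(1-o(1))\Lambda(z)M^\kappa$.
\end{lem}
\begin{proof}
Choose $\lambda$ which gives equality in (\ref{amgm}) and put $\tau=|y-z|^2/4\lambda$. Then $\lambda\sim L$, so $\tau\asymp1/L$, and (\ref{F}) gives $F(\tau,z)\sim\Lambda(z)M^\kappa$.

Let $z'=z-\ell n$. Let $\chi\in C_c^\infty(\R^d)$ satisfy $0\le\chi\le1$ and $\chi=1$ on $D$. For $t>0$ define
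$$U(t,w)=\chi(w)\,\theta\Big(\frac{4(w-z')\cdot n}\ell\Big)\,\frac{(w-z')\cdot n}t\,g_t(w-z'),$$
and put $U=0$ for $t\le0$. The first two factors equal $1$ on $D$, and $U$ vanishes for $|w-z'|<\ell/4$. So Lemma \ref{corr} applies with $N\le L^C$. Let $u$ be the resulting solution. Since $\ell=o(\tau)$, we have $U(\tau,b)\sim P_b(\tau,z)$ for $b=x,y$. As $P_x(\tau,z)=\eps^{1-\kappa+o(1)}$ is much larger than $\eps L^C$,
\begin{equation}\label{lowx}
u(1,x)\sim P_x(\tau,z).
\end{equation}

At $y$ the error $\eps L^C$ is too large, so we use Lemma \ref{mean} with $\Phi=\zeta_yg_s^y$. The first term on its right side vanishes because $\tau<T$. Since $U$ solves the classical heat equation in $D$,
$$\int_0^\tau\!\!\int U(\tau-s,w)\,\Box\Phi(s,w)\,dw\,ds=U(\tau,y).$$
For $s\le\tau$ we have $|\Box\Phi|\le Ce^{-c/\tau}$. Replacing $U(\tau-s)$ by $v(s)$ therefore changes this integral by $O(\eps^{1+c})$, which is $o(Q(\tau,z))$.

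It remains to bound $R_y$. For $t\le\tau$ the integral of $U(t,\cdot)$ is at most $(\pi t)^{-1/2}$, and its integral outside $B(z,\tau^{1/4})$ is $o(t^{-1/2})$ uniformly in $t$. Hence
$$R_y\le(1+o(1))\,\nu(y-z)\int_0^\tau\frac{dt}{\sqrt{\pi t}}+C\eps^2L^C=(1+o(1))Q(\tau,z).$$
Thus $u(1,y)\le(1+o(1))(P_y+Q)(\tau,z)$. With (\ref{lowx}) this gives $H_\alpha\ge(1-o(1))F(\tau,z)$.
\end{proof}

\subsection{Upper bound}

We now show that every solution behaves, at $x$ and $y$, no worse than a mixture of such examples. First we round off the domain. Fix $r>0$ smaller than the radius of $\B$ and than the distances of $x$ and $y$ from $\partial D$. Put
$$K_r=\{w:\dist(w,\R^d\setminus D)\ge r\},\qquad D_r=\{w:\dist(w,K_r)<r\}.$$
The set $K_r$ is compact and convex and contains $x,y$. The set $D_r$ is the union of all open balls of radius $r$ contained in $D$. Hence $\B\subset D_r\subset D$, and $D_r$ increases to $D$ as $r\downarrow0$. Constants may now depend on $r$. We take $\zeta_b$ supported in $B(b,r/2)$ for $b=x,y$.

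With $a=\dist(w,K_r)$ define
$$h(w)=\begin{cases}3r/4-a^2/r&\text{if }a\le r/2,\\ r-a&\text{if }a\ge r/2.\end{cases}$$
This function is concave. If $\Pi$ is the metric projection onto $K_r$, then $\nabla h(w)=(\Pi w-w)/\max(a,r/2)$. So $\nabla h$ is Lipschitz and $|\nabla h|\le1$. Moreover $D_r=\{h>0\}$, and $h=\dist(\cdot,\partial D_r)$ on $\{0\le h\le r/2\}$. On $\partial D_r$ we use the inner unit normal $n=\nabla h$. By concavity,
\begin{equation}\label{trans}
(b-z)\cdot n(z)\ge h(b)=3r/4\qquad\text{for }z\in\partial D_r,\ b=x,y .
\end{equation}

Let $h_\ell$ be the convolution of $h$ with a standard even mollifier of radius $\ell$. It is concave and satisfies $h-\ell\le h_\ell\le h$, $|\nabla h_\ell|\le1$, $|\nabla h_\ell-\nabla h|\le C\ell$ and $|\nabla^2h_\ell|\le C$. Define
$$\delta=\int_0^{h_\ell}\theta(a/\ell)\,da,\qquad\beta=\theta(h_\ell/\ell),\qquad J=\ell^{-1}\theta'(h_\ell/\ell)|\nabla h_\ell|^2 .$$
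Thus $\delta\in C_c^\infty(D_r)$ is a smooth version of $\max(h,0)$, with $\|\delta\|_{C^3}\le L^C$. Directly from the definitions,
\begin{equation}\label{delta}
\begin{gathered}
\nabla\delta=\beta\nabla h_\ell,\qquad\Delta\delta=J+\beta\Delta h_\ell,\qquad\beta(1-\beta)\le2\ell J,\\
\beta(h_\ell-2\ell)\le\delta\le\beta(\delta+\ell).
\end{gathered}
\end{equation}
If $w\in\supp J$, then $\delta(w)\le\ell$ and $w$ lies within $3\ell$ of its nearest point $\bar w\in\partial D_r$. Let $c_0=r^2/64$ and $\Sigma=[c_0/L,T]\times\partial D_r$. For $u\in\U(D)$ let $\mu$ be the measure on $\Sigma$ which is the image of $J(w)v(s,w)\,dw\,ds$, $c_0/L\le s\le T$, under $(s,w)\mapsto(s,\bar w)$.

\begin{lem}\label{repr}
For $u\in\U(D)$,
\begin{align*}
u(1,x)&\le(1+o(1))\int P_x\,d\mu+e^{C\sqrt L}u(1,y),\\
u(1,y)&\ge(1-o(1))\Big(\int P_y\,d\mu+R_y\Big).
\end{align*}
\end{lem}
\begin{proof}
Let $b\in\{x,y\}$ and let $k\ge r/4$ be a smooth function independent of $\alpha$. Put
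$$\phi=k\delta,\qquad\Phi=(1-e^{-\phi/s})\,g_s^b .$$
The first factor of $\Phi$ imitates the classical probability that a Brownian bridge stays in a half-space. Near $b$ we have $\phi\ge c$, and away from $b$ the function $g_s^b$ is exponentially small. So $\|\Phi(s)-\zeta_bg_s^b\|_{C^3}\le L^Cs^{-C}e^{-c/s}$, and Lemma \ref{mean} applies. Differentiation gives
\begin{equation}\label{box}
\Box\Phi=s^{-2}e^{-\phi/s}g_s^b\;Y,\qquad Y=s\Delta\phi+(b-w)\cdot\nabla\phi+\phi-|\nabla\phi|^2 .
\end{equation}

\emph{Step 1: a rough bound.} Take $k\equiv r/4$. By concavity, $(b-w)\cdot\nabla h_\ell(w)\ge h_\ell(b)-h_\ell(w)$. So (\ref{delta}) gives, for $s\le T$,
$$Y\ge k\beta\,\big(h_\ell(b)-2\ell-Cs-k\big)\ge\beta r^2/16 .$$
All terms in Lemma \ref{mean} are then nonnegative, and we obtain
\begin{equation}\label{rough}
\int_0^T\!\!\int s^{-2}\beta\,e^{-r\delta/4s}g_s^b\,v\le Cu(1,b).
\end{equation}

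\emph{Step 2: the precise choice of $k$.} Fix a small $\eta>0$. By (\ref{trans}) there is a smooth $k$ with $r/2\le k\le\diam D+1$ and $|k(z)-(b-z)\cdot n(z)|\le\eta$ on $\partial D_r$. In the rest of the proof only constants marked with $\eta$ depend on $\eta$. By (\ref{delta}),
$$Y=skJ+k\beta\big((b-w)\cdot\nabla h_\ell-k\beta|\nabla h_\ell|^2\big)+O_\eta(s\beta+\delta).$$
A point $w\in D_r$ lies within $C(\delta(w)+\ell)$ of $\partial D_r$, and $\nabla h$ is Lipschitz. Hence in $D_r$
$$(b-w)\cdot\nabla h_\ell=k+O(\eta)+O_\eta(\delta+\ell),\qquad|\nabla h_\ell|^2=1+O(\delta+\ell).$$
It follows that
$$Y=skJ+k^2\beta(1-\beta)+Y',\qquad|Y'|\le\beta\big(C\eta+C_\eta(s+\delta+\ell)\big).$$
Since $k\ge r/2$ and $\delta e^{-r\delta/4s}\le Cs$, for small $\eps$ we have $e^{-\phi/s}|Y'|\le C\eta\beta e^{-r\delta/4s}$. By (\ref{rough}), the contribution of $Y'$ to $\iint v\,\Box\Phi$ is $O(\eta)u(1,b)$.

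The other two terms of $Y$ vanish outside $\supp J$, and on this set $|w-b|\ge r/2$. For $s<c_0/L$ their contribution to $\Box\Phi$ is at most $CL^2s^{-2-d/2}e^{-r^2/16s}\le\eps^2$. After integration this gives at most $C\eps^2V=o(1)u(1,b)$. For $s\ge c_0/L$ we have $\ell=o(s)$. So by (\ref{delta}) and (\ref{trans}) their contribution to $\Box\Phi$ is $(1+O(\eta))P_b(s,\bar w)J(w)$. Lemma \ref{mean} now reads
\begin{equation}\label{both}
(1+O(\eta))\,u(1,b)=I_b+(1+O(\eta))\int P_b\,d\mu+R_b,
\end{equation}
where $I_b=\int\Phi(T)v(T)\ge0$.

\emph{Step 3.} For $b=y$, formula (\ref{both}) gives the second assertion, because $\eta$ is arbitrary and $\mu$ does not depend on it. It also gives $I_y\le2u(1,y)$. The functions $k$ used for $x$ and for $y$ are comparable, and $g_T^x\le e^{C/T}g_T^y$ on $D$. Hence $I_x\le Ce^{C\sqrt L}I_y$. Finally $R_x\le C\eps V\le Cu(1,y)$. So (\ref{both}) for $b=x$ gives the first assertion.
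\end{proof}

Mass that enters through the boundary stays in the domain for some time, and during that time it can jump to $y$. The next lemma gives the exact size of this effect.

\begin{lem}\label{layer}
For $u\in\U(D)$ we have $\int Q\,d\mu\le(1+o(1))R_y+o(1)u(1,y)$.
\end{lem}
\begin{proof}
For $a\ge0$ let
$$f(s,a)=\int_0^s\theta\Big(\frac{s-t}\ell\Big)\erf\Big(\frac a{2\sqrt t}\Big)dt .$$
Then $f_s-f_{aa}=\theta(s/\ell)$ and $f(s,0)=0$. Also $0\le f\le s$, $0\le f_s\le1$, and $f=0$ for $s\le\ell$. Moreover
$$f_a(s,a)=\int_0^s\theta\Big(\frac{s-t}\ell\Big)\frac{e^{-a^2/4t}}{\sqrt{\pi t}}\,dt .$$
Hence $0\le f_a\le2\sqrt{s/\pi}$ and $-1\le f_{aa}\le0$. The equation shows that $f$ is smooth up to $a=0$ and that $|f_{aaa}|=|f_{sa}|\le C/\ell$ for $s\le T$. For $s\ge c_0/L$ and $a\le\ell$,
\begin{equation}\label{slope}
f_a(s,a)\ge2\sqrt{(s-2\ell)/\pi}-\ell=(1-o(1))\,2\sqrt{s/\pi}.
\end{equation}

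Let $m(w)=\eps^{-1}(1-\zeta_y(w))\nu(w-y)$, so that $\|m\|_{C^3}\le C$. Put $\Psi(s,w)=m(w)f(s,\delta(w))$. This function is smooth and nonnegative, vanishes outside $\supp\delta$, and satisfies $\|\Psi(s)\|_{C^3}\le L^C$. Since $|\nabla\delta|\le1$ and $f_{aa}\le0$, we have $f_{aa}|\nabla\delta|^2-f_s\ge-1$. So for $s\le T$,
\begin{align*}
\Box\Psi&=m\big(f_a\Delta\delta+f_{aa}|\nabla\delta|^2-f_s\big)+2f_a\nabla m\cdot\nabla\delta+f\Delta m\\
&\ge mf_aJ-m-C\sqrt T\,\mathbf 1_D .
\end{align*}
By (\ref{weak}) with $s_1=\ell/2$ and $s_2=T$ we have $\int_0^T\!\int v\,(\A-\partial_s)\Psi\le0$. Lemma \ref{gen}(a) then gives
$$\int_0^T\!\!\int mf_aJ\,v\le\int_0^T\!\!\int m\,v+C(\sqrt T+\eps L^C)V .$$
Multiply by $\eps$. By (\ref{slope}) the left side becomes at least $(1-o(1))\int Q\,d\mu$. By Lemma \ref{tail} the right side becomes at most $R_y+o(1)u(1,y)$.
\end{proof}

Lemmas \ref{low}, \ref{repr} and \ref{layer} lead to the main result.

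\begin{theorem}\label{main}
Let $D\subset\R^d$, $d\ge1$, be a bounded convex domain and let $x\ne y$ be points of $D$. Then
$$\lim_{\alpha\to2}\frac{H_\alpha(D,x,y)}{M^\kappa}=\kappa^\kappa(1-\kappa)^{1-\kappa}\max_{z\in Z}\frac{(x-z)\cdot n(z)}{((y-z)\cdot n(z))^{1-\kappa}\,|y-z|^\kappa}.$$
\end{theorem}
\begin{proof}
The right side is $\max_Z\Lambda$, so the lower bound is Lemma \ref{low}. By Lemmas \ref{repr} and \ref{layer}, $\int(P_y+Q)\,d\mu\le(1+o(1))u(1,y)$. The first inequality of Lemma \ref{repr} therefore gives
$$H_\alpha\le(1+o(1))\sup_\Sigma F+e^{C\sqrt L}.$$
The last term is $o(M^\kappa)$.

We estimate $F$ by (\ref{F}). Since $\B\subset D_r$, we have $\kappa_z\le\kappa$ on $\partial D_r$, with equality exactly on $Z_r=\partial\B\setminus D_r$. On $Z_r$ the normals of $D_r$ and $\B$ coincide. On $\Sigma$ we have $\lambda\le CL$. Fix $\eta\in(0,1)$. If $\lambda\ge(1+\eta)L$, then
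$$F\le CM\eps^{(1-\kappa)(1+\eta)}=o(M^\kappa).$$
Suppose that $\lambda\le(1+\eta)L$. If $\kappa_z\le\kappa/2$, then (\ref{trans}) and (\ref{young}) give $F\le CM^{\kappa/2}$. If $\kappa_z\ge\kappa/2$, then (\ref{amgm}) gives $F\le(1+C\eta)\Lambda(z)M^{\kappa_z}$ for small $\eps$. The functions $\Lambda$ and $\kappa_z$ are continuous on the compact set $\{z\in\partial D_r:\kappa_z\ge\kappa/2\}$. Letting $\alpha\to2$ and then $\eta\to0$, we obtain
$$\limsup_{\alpha\to2}H_\alpha M^{-\kappa}\le\max_{Z_r}\Lambda .$$
As $r\downarrow0$ the compact sets $Z_r$ decrease to $Z$, which completes the proof.
\end{proof}

\begin{rem}
If $D$ is the unit ball and $y=0$, then $\kappa=|x|(2-|x|)$ and
$$H_\alpha\sim\kappa^\kappa(1-\kappa)^{3/2-\kappa}M^\kappa .$$
So every exponent in $(0,1)$ occurs. For $D=(0,2)$, $x=q\in(0,1)$ and $y=1$ the same formula holds with $\kappa=1-q^2$ and $M=4L^2/\eps$. This exceeds the constant for tails in Proposition \ref{tails} by a factor of order $L^{3\kappa/2}$.
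\end{rem}

\begin{rem}\label{where}
In Lemma \ref{low} we have $|y-z|/\tau^{1/\alpha}\sim2\sqrt L$. For $d=1$ and in the normalisation of (\ref{blm}) this is the point $2\sqrt{L/\eps}$. Its order is the one given in \cite[Remarks 14 and 20]{BLM} for the change from Gaussian to Pareto behaviour.
\end{rem}

\section{Results for Lipschitz domains}

Without convexity, the Gaussian part of a solution has to travel around obstacles, while a jump does not. Let $D$ be a bounded Lipschitz domain. For $w,w'\in\overline D$ let $\rho(w,w')$ be the infimum of lengths of curves joining them in $\overline D$. We use three standard properties of such domains: $\rho$ is bounded, $\rho=\rho_D$ on $D\times D$, and every boundary point is a limit of points outside $\overline D$.

\begin{theorem}\label{lip}
Let $D$ be a bounded Lipschitz domain and let $x\ne y$ be points of $D$. Then
$$\lim_{\alpha\to2}\frac{\log H_\alpha(D,x,y)}{\log(1/\eps)}=\kappa_*,\qquad\text{where}\quad\kappa_*=\max_{z\in\partial D}\left(1-\frac{\rho(x,z)^2}{\rho(y,z)^2}\right)_+ .$$
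\end{theorem}
\begin{proof}
We start with the upper bound. Fix a small $\eta>0$. Take $\chi\in C_c^\infty(D)$ with $0\le\chi\le1$ and $\chi=1$ at points of $D$ whose distance from $\partial D$ is at least $\eta$. Put $K=\supp\nabla\chi$ and $\Phi=\chi\,g_D(s,x,\cdot)$. Near $x$ the function $g_s^x-g_D(s,x,\cdot)$ is $O(e^{-c/s})$, and away from $x$ so are $g_s^x$ and $g_D(s,x,\cdot)$. By interior estimates for the heat equation the same holds for their derivatives on $\supp\chi$, so Lemma \ref{mean} applies. With Lemma \ref{tail} it gives
$$u(1,x)\le2\int_0^T\!\!\int_Kv\,|\Box\Phi|+e^{C_\eta\sqrt L}u(1,y).$$
Apply (\ref{var}) and the interior gradient estimate in cylinders $(s-s^2,s]\times B(w,s)$. For small $\eps$, $s\le T$ and $w\in K$ we get
$$|\Box\Phi(s,w)|\le\exp\big(-(\rho(x,w)^2-\eta)/4s\big).$$
This is at most $\eps$ for $s\le c_1/L$, where $c_1>0$ does not depend on $\eta$.

For $c_1/L\le s\le T$ put $E(s,w)=\exp(-(\rho(y,w)^2+\eta)/4s)$. By (\ref{super}), (\ref{sub}) and (\ref{var}), $\int_KE(s)v(s)\le2u(1,y)$. Each $w\in K$ is joined to $\partial D$ by a segment in $\overline D$ of length at most $\eta$. Hence
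$$\rho(x,w)^2-\eta\ge(1-\kappa_*)(\rho(y,w)^2+\eta)-C\eta,$$
with $C$ independent of $\eta$. By (\ref{young}) with $N=1/\eps$,
$$|\Box\Phi|\le\eps^{-C\eta}E^{1-\kappa_*}\le\eps^{-\kappa_*-C\eta}(E+\eps).$$
We integrate and use $\eps V\le Cu(1,y)$. This gives $H_\alpha\le C\eps^{-\kappa_*-C\eta}+e^{C_\eta\sqrt L}$, and the upper bound follows.

For the lower bound we may assume $\kappa_*>0$, since $H_\alpha\ge1$. Let $z$ attain the maximum. Let $G$ be the $\eta$-neighbourhood of $D$ and pick $z'\in B(z,\eta)\setminus\overline D$. Put $a_x=\rho_G(x,z')$ and $a_y=\rho_G(y,z')$. By the Arzel\`a--Ascoli theorem and lower semicontinuity of length, $a_x\to\rho(x,z)$ and $a_y\to\rho(y,z)$ as $\eta\to0$. In particular $a_x<a_y$ for small $\eta$.

Take a nonnegative $\chi\in C_c^\infty(G\setminus\{z'\})$ equal to $1$ on $D$. Apply Lemma \ref{corr} to $U(t,w)=\chi(w)g_G(t,z',w)$, extended by $0$ to $t\le0$, and to $\tau=a_y^2/4L$. Here $N$ does not depend on $\alpha$. By (\ref{var}),
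$$u(1,y)\le\eps^{1+o(1)},\qquad u(1,x)\ge\eps^{a_x^2/a_y^2+o(1)} .$$
Letting $\alpha\to2$ and then $\eta\to0$ completes the proof.
\end{proof}

\end{document}
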